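# Efficient Approximation Schemes for Broadcasting in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message must be spread through a cluster of $n$ processors, in which $p_i$ needs time $t_i$ to send it to any other processor. Khuller, Kim and Woeginger gave a scheme that approximates the minimum broadcast time within a factor $1+\epsilon$ in time $2^{2^{O(1/\epsilon)}}n^{O(\epsilon^{-1}\log \epsilon^{-1})}$. We give a deterministic scheme that uses $2^{O(\epsilon^{-1}\log^2 \epsilon^{-1})}+O(n\log n)$ arithmetic operations. For multicasting, the second term becomes $O(n^2\log n)$. We also show that, under the Satisfiability Hypothesis, no scheme runs in time $2^{O((1/\epsilon)^{1-\gamma})}n^{O(1)}$ for any constant $\gamma>0$.

## 1 Introduction

A cluster of workstations usually contains machines of several generations, and some of them communicate much faster than others. This matters most in collective operations. In a *broadcast*, a message held by one processor has to reach all the others, and every processor that has received it can help to pass it on. The order in which fast and slow processors are informed then determines how long the operation takes.

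Several models describe such clusters. Bar-Noy et al. [3] allow the cost of communication to vary from link to link, and obtain a logarithmic approximation for multicast. We work in the model of Banikazemi et al. [2], where any two processors may communicate and the duration of a transmission depends only on its sender. They proposed the Fastest Node First (FNF) heuristic, which always uses the earliest possible transmission to inform the fastest uninformed processor.

Liu [18] showed that FNF is optimal in some special cases, such as clusters with two speeds. For a fixed number of speeds, dynamic programming finds an optimal schedule in polynomial time [17]. Khuller and Kim [15] proved that the general problem is NP-hard, that FNF minimizes the sum of the completion times, and that FNF is a 1.5-approximation for the broadcast time. Khuller, Kim and Woeginger [16] then gave a polynomial time approximation scheme (see also [15]), with running time

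$$2^{2^{O(1/\epsilon)}}\cdot n^{O(\epsilon^{-1}\log\epsilon^{-1})}.$$

We know of no faster scheme. The exponent of $n$ comes from counting the processors of each rounded speed exactly. The doubly exponential factor comes from listing all trees of slow processors.

In this paper we remove both costs. We find a $(1+\epsilon)$-approximate broadcast schedule in

$$2^{O(\epsilon^{-1}\log^2\epsilon^{-1})}+O(n\log n)$$

arithmetic operations (Theorem 1), and extend the scheme to multicast (Theorem 2). We also reduce 3-SAT formulas of size $S$ to broadcast instances with integer times and a deadline of $O(S\log S)$ (Theorem 3). Under the Satisfiability Hypothesis [5], stated in Section 5, the power of $1/\epsilon$ in the exponent therefore cannot be lowered. Whether the logarithmic factors are needed remains open.

As in [16], we inform the fast processors first, using FNF, and round the speeds of the others. The main new step is a repair procedure. It changes the number of processors of each kind in a broadcast forest by a small fraction, while disturbing each root-to-leaf path at most once. This allows a dynamic program to work with approximate counts. The dynamic program combines three known tools: trimming in the style of Ibarra and Kim [12], the residues of Gomory's group relaxation [11], and a basis of maximum volume, as used for barycentric spanners [1].

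Similar running times are known for makespan scheduling; see Jansen [13] for the current bounds. The closest precedents for our reduction are the scheduling lower bounds of Chen, Jansen and Zhang [6] and of Chen, Tao and Verschae [7], which also encode a formula with numbers of nearly linear magnitude.

## 2 Problem Definition

There are $n\ge2$ processors $p_1,\dots,p_n$ with positive rational transmission times $t_1,\dots,t_n$. The source $p_1$ holds the message at time zero. We assume $t_2\le\dots\le t_n$, but the source need not be the fastest processor. Once informed, $p_i$ can send the message to other processors, one at a time, taking time $t_i$ for each. Every processor other than the source receives the message once. The time at which it has done so is its *completion time*, and the source has completion time zero. We want to minimize the largest completion time, or *makespan*. Its minimum is denoted by $OPT$.

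Running times count arithmetic operations, including comparisons, floors and array accesses. All numbers will have length polynomial in the input length and $1/\epsilon$. We write $x^+=\max(x,0)$ and take $0<\epsilon\le1/2$.

Removing idle time from a schedule delays no processor. This suggests the following definition.

**Definition 1.** *If $p_i$ is informed at time $c$, its* slots *are the times $c+t_i,c+2t_i,\dots$. FNF gives each of $p_2,\dots,p_n$ in turn the earliest unused slot of the processors before it. Its completion times are denoted by $0=c_1\le c_2\le\dots\le c_n$.*

With a heap, FNF takes time $O(n\log n)$. We need the theorem of Khuller and Kim [15] on the sum of completion times. We include a proof, since we use it for every prefix and for an arbitrary source.

**Lemma 1.** *Let $0=c'_1\le\dots\le c'_n$ be the sorted completion times of any schedule. Then $\sum_{i\le f}c_i\le\sum_{i\le f}c'_i$ for every $f$.*

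*Proof.* Let $\Phi(r,t)=\sum_{j\ge1}(r-jt)^+$. This function is convex in $r$, with right derivative $\lfloor r^+/t\rfloor$. Hence for $t\le t'$ the difference $\Phi(r,t)-\Phi(r,t')$ is nonnegative and nondecreasing in $r$.

The claim is trivial for $f=1$. Assume it for all indices up to $f$, and put $x=c_{f+1}$. Let $t'_i$ be the transmission time of the processor that completes at $c'_i$. We show that

$$\sum_{i=2}^{f+1}(x-c'_i)\le\sum_{i\le f}\Phi(x-c'_i,t'_i)\le\sum_{i\le f}\Phi(x-c'_i,t_i)\le\sum_{i\le f}\Phi(x-c_i,t_i)=\sum_{i=2}^{f+1}(x-c_i),$$

which gives the claim for $f+1$.

The first inequality holds because the processors in positions $2,\dots,f+1$ are informed by those in positions $1,\dots,f$. For the second, sort $t'_2,\dots,t'_f$ into increasing order by exchanges, and then lower them to $t_2,\dots,t_f$. Neither step decreases the sum.

For the third, put $g_i=\lfloor(x-c'_i)^+/t_i\rfloor$, so that $g_2\ge\dots\ge g_f\ge0$. By convexity, the right side exceeds the left by at least $\sum_{i=2}^f g_i(c'_i-c_i)$. This is nonnegative, by summation by parts and the induction hypothesis.

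The equality holds because FNF gives $p_2,\dots,p_f$ every slot earlier than $x$, and no slot later than $x$. ∎

## 3 Approximation Scheme

The schedule has two phases. The first informs the fast processors by FNF. The second is found by rounding, dynamic programming and a final repair.

**Fast processors first:** The next lemma is a version of Lemmas 1 and 2 of [16].

**Lemma 2.** *Let $\delta>0$, and let $F=\{p_1,\dots,p_f\}$ consist of the source and all processors with $t_i\le\delta$. Then $c_f\le OPT+2\delta$. Moreover, if all of $F$ is informed and idle at time zero, the remaining processors can be informed by time $OPT-c_f+4\delta$.*

*Proof.* Let $\theta\le OPT$ be the $f$-th smallest completion time of an optimal schedule. We first show that $c_f\le\theta+2\delta$. This is clear for $f=1$, so let $f\ge2$.

Let $I(u)$ count the processors among $p_2,\dots,p_f$ that FNF informs by time $u$. Each of them has a slot in $(u,u+\delta]$. Thus $I(u+\delta)\ge2I(u)$ whenever $u+\delta<c_f$, and so $I(u)\le2^{-j}(f-1)$ for $u<c_f-j\delta$. It follows that

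$$\sum_{i=2}^f(c_f-c_i)=\int_0^{c_f}I(u)\,du\le2\delta(f-1).$$

Lemma 1 gives $\sum_{i=2}^fc_i\le(f-1)\theta$. Adding the two bounds yields $c_f\le\theta+2\delta$.

Now consider the transmissions of the optimal schedule that start before $\theta$. They have at most $f-1$ senders. At most $f-1$ of them end before $\theta$, and at most one per sender ends at or after $\theta$. So they have at most $2(f-1)$ receivers, whom $p_2,\dots,p_f$ can inform in time $2\delta$. Then perform the other transmissions of the optimal schedule, shifted by $2\delta-\theta$, omitting those whose receiver is already informed. This ends by time $OPT-\theta+2\delta\le OPT-c_f+4\delta$. ∎

**Lemma 3.** $OPT\le c_n\le4\,OPT$.

*Proof.* Apply Lemma 2 with $\delta=OPT$, which gives $c_f\le3\,OPT$. Every sender of an optimal schedule lies in $F$, so $\sum_{i\le f}\lfloor OPT/t_i\rfloor\ge n-1$. In FNF, the processors of $F$ therefore have at least $n-1$ slots by time $c_f+OPT$, and no later slot is used. ∎

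Put $q=\lceil36/\epsilon\rceil$ and scale time so that $c_n=q$. Then $q/4\le OPT\le q$, and an additive error of 9 is at most $\epsilon\cdot OPT$.

From now on, $F$ is the set of Lemma 2 with $\delta=1$, and the other processors are called *slow*. If there are no slow processors, FNF is already good enough. Otherwise we run FNF on $F$ and restart the clock at $c_f$, so that $p_i\in F$ has the slots $t_i,2t_i,\dots$.

**Forests of slow processors:** Define $s_0=1$ and $s_{i+1}=s_i+\lfloor s_i\rfloor/q$, stopping at the first $k$ with $s_k>2q$. These numbers are multiples of $1/q$. Consecutive ratios lie between $1+1/(2q)$ and $1+1/q$, so $k=O(q\log q)$. The *type* of a slow processor with transmission time $t$ is the least $i$ with $t\le s_i$, or $k$ if there is none. Let $n_i$ be the number of processors of type $i$.

For an integer $r\ge1$, *cell* $r$ is the interval $(r-1,r]$. Let $a_r$ be the number of slots of $F$ in cell $r$, or $n$ if that is smaller. Fix an integer deadline $1\le D\le2q$.

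**Definition 2.** *A* class *is a pair $(\tau,i)$, where the time $\tau\in(0,D]$ is a multiple of $1/q$ and the type $i$ lies in $\{0,\dots,k\}$. A node of class $(\tau,i)$ with $i\ge1$ has a slot at each of the times $\tau+s_i,\tau+2s_i,\dots$ that is at most $D$. A node of type 0 is* empty *and has no slots. There are also $a_r$* root slots *at time $r$, for $r=1,\dots,D$.*

*A* forest *is obtained by filling every slot with one node of the same time. Its* census *is the vector $y$ that counts its nodes of each class. A forest is* valid *if it has exactly $n_i$ nodes of type $i$ for every $i\ge1$.*

**Lemma 4.** *A valid forest exists for some $D\le\min(2q,\;OPT-c_f+8)$.*

*Proof.* Let $H=OPT-c_f+4\le q+4$. By Lemma 2, the slow processors can be informed by time $H$, and we may assume there is no idle time. Move each slot of $F$ to the end of its cell, and replace the transmission time of each slow sender by the $s_i$ of its type. A sender has transmission time at most $H\le2q$, so this increases it by a factor of at most $1+1/q$. Every completion time is now at most $1+(1+1/q)H\le H+3$. Take $D=\lceil H\rceil+3$ and fill the unused slots with empty nodes. ∎

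There are $N=qD(k+1)=q^{O(1)}$ classes. Define a matrix $A$ with one column per class and $m=D+k=O(q\log q)$ rows, one for each cell up to $D$ and one for each nonzero type. The column of $(\tau,i)$ has

- $+1$ in the row of the cell containing $\tau$,
- $-1$ in the row of the cell of each of its slots, and
- $+1$ in the row of type $i$, if $i\ge1$.

These cells are distinct, since $s_i>1$ for $i\ge1$. Hence all entries lie in $\{0,\pm1\}$. With $b=(a_1,\dots,a_D,n_1,\dots,n_k)$, the census of a valid forest satisfies $Ay=b$.

The equations $Ay=b$ alone do not give a good schedule. They balance nodes against slots only within cells, and an error of up to one cell could occur at every step of a path. We show next that the errors do not accumulate if the solution is near the census of an actual forest, valid or not.

**Repairing a forest:** We call a forest with census $y$ *repairable* if there is an integer vector $z$, its *correction*, with

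$$A(y+z)=b\qquad\text{and}\qquad|z_j|\le y_j/N\quad\text{for every class }j.$$

Such a forest has $O(nq)$ nodes. Indeed, the type rows show that $y+z$ counts at most $n$ nonempty nodes, and the sum of the cell rows then shows that it counts at most $2nD$ nodes in all. Finally, $y\le2(y+z)$.

The nodes to be changed are chosen by a discrete form of the moving knife procedure [8].

**Lemma 5.** *Suppose that a forest has at least $Nd_j$ nodes of each class $j$, for integers $d_j\ge0$. Then it has a set $Q$ of exactly $d_j$ nodes of each class $j$ in which no node is an ancestor of another. The set can be found in time linear in the size of the forest, plus $O(N^2)$.*

*Proof.* Scan the forest once in postorder, dividing the scan into rounds. A class is *waiting* if $d_j>0$ and it has not yet been served. A node is *fresh* in a round if its whole subtree comes after the end of the previous round. In the first round every node is fresh. A round ends as soon as $d_j$ fresh nodes of some waiting class $j$ have been scanned in it. These nodes join $Q$, and class $j$ is served.

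Nodes of one class have the same time, so none is an ancestor of another. Nodes chosen in different rounds have disjoint subtrees.

It remains to show that every class is served. A node that is fresh in one round but not in the next was either scanned in that round or is an ancestor of its last node. So a class $j$ that is still waiting loses at most $(d_j-1)+1$ fresh nodes in a round. At most $N-1$ rounds serve other classes. Thus class $j$ has at least $d_j$ fresh nodes for as long as it waits, and the scan cannot finish before serving it. ∎

**Lemma 6.** *Given a repairable forest and its correction, we can construct in time $O(nq+N^2)$ a schedule in which $F$ and the slow processors together inform all slow processors by time $D+1$.*

*Proof.* Take $Q$ from Lemma 5 with $d_j=|z_j|$. Treat each $v\in Q$ according to its class $j$.

- If $z_j>0$, detach the subtree of $v$. Put a new node of class $j$ in its place, and leave the slots of the new node open.
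- If $z_j<0$, delete $v$. The slot it occupied becomes open, and the subtrees of its children become detached.

The nodes now have census $y+z$. Row $r$ of $A(y+z)=b$ says that cell $r$ contains equally many nodes and slots. Every filled slot holds a node of the same time. Hence each cell contains as many open slots as roots of detached subtrees. Match these arbitrarily within each cell.

No node of $Q$ is an ancestor of another, so no open slot lies in a detached subtree. Each detached subtree is therefore attached directly to the part of the forest that never moved, and its times shift by less than 1. All nodes now have time at most $D+1$.

By the type rows, there are exactly $n_i$ nodes of type $i$. Assign the processors of type $i$ to these nodes, and drop the empty nodes, which are leaves. Each root slot at time $r$ stands for a slot of $F$ at time at most $r$. Nodes of type $k$ have no children, and a processor of type $i<k$ has transmission time at most $s_i$. So every processor can be informed by the time of its node. ∎

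**Measuring a forest:** A census has $N$ coordinates, too many to record even approximately. We record only $O(m)$ numbers.

Let $B$ be a set of classes whose columns are linearly independent, and let $U$ be the set of classes whose columns lie in their span. For $j\in U$, write $A_j=\sum_{l\in B}\lambda_{lj}A_l$. For a nonnegative integer vector $y$ supported on $U$, and for $l\in B$, put

$$P_l(y)=\sum_{j\in U}\lambda_{lj}^+\,y_j,\qquad M_l(y)=\sum_{j\in U}(-\lambda_{lj})^+\,y_j.$$

Then $Ay=A_B\,(P(y)-M(y))$, where $A_B$ consists of the columns in $B$.

The *measurements* of $y$ are the numbers $y_l$, $P_l(y)$ and $M_l(y)$ for $l\in B$. Its *residue* is $P(y)-M(y)$ modulo $\mathbb Z^B$. Two vectors are *$\beta$-close* if they have the same residue and each measurement of either is at most $\beta$ times the corresponding measurement of the other. Put $\alpha=1+1/(2N^2)$.

**Lemma 7.** *Let $y^*$ be the census of a valid forest. There is a choice of $B$ such that $y^*$ is supported on $U$ and the following holds. Every forest whose census is supported on $U$ and is $\alpha$-close to $y^*$ is repairable, with a correction supported on $B$.*

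*Proof.* Among the columns in the support of $y^*$, choose a basis $B$ of their span that maximizes the $|B|$-dimensional volume spanned by the vectors $y^*_lA_l$, $l\in B$. Replacing $l$ by another class $j$ of the support multiplies this volume by $|\lambda_{lj}|y^*_j/y^*_l$. Hence $|\lambda_{lj}|y^*_j\le y^*_l$, and

$$P_l(y^*)+M_l(y^*)\le Ny^*_l.$$

Let $y$ be $\alpha$-close to $y^*$. Define $z=(P-M)(y^*)-(P-M)(y)$ on $B$, and $z=0$ elsewhere. This vector is integral because the residues agree, and $A(y+z)=Ay^*=b$. Finally, $y^*_l\le\alpha y_l\le2y_l$, so

$$|z_l|\le(\alpha-1)\bigl(P_l(y^*)+M_l(y^*)\bigr)\le\frac{Ny^*_l}{2N^2}\le\frac{y_l}{N}.\qquad∎$$

**The dynamic program:** We now search for a forest with approximately the right measurements.

**Lemma 8.** *Given $D$ and $B$, we can compute in time $(q\log n)^{O(m)}$ a list of censuses of forests, all supported on $U$, such that every census of a forest supported on $U$ is $\alpha$-close to one on the list. A forest with any listed census can be recovered in time linear in its size.*

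*Proof.* Let $\mathcal Y_\tau$ be the set of censuses of single trees that have root time $\tau$, have all their slots filled, and use only classes in $U$. Write $\mathbf e_j$ for the unit vector of class $j$, and $+$ for the sumset. Then

$$\mathcal Y_\tau=\bigcup_{i:\,(\tau,i)\in U}\Bigl(\{\mathbf e_{(\tau,i)}\}+\sum_{\sigma\text{ a slot of }(\tau,i)}\mathcal Y_\sigma\Bigr).$$

The censuses of forests supported on $U$ form the sumset of $a_r$ copies of $\mathcal Y_r$ for each $r=1,\dots,D$. We evaluate these expressions in decreasing order of $\tau$, forming the $a_r$-fold sums by repeated doubling. We shorten the list after every sum of two lists and after every union, as follows.

Put $h=D(D+2)+2\lceil\log_2(n+1)\rceil$ and $\eta=1/(4N^2h)$. Divide the positive reals into intervals at the integer powers of $1+\eta$, and let zero be an interval by itself. The *signature* of a vector consists of its residue and the intervals containing its measurements. To *trim* a list is to keep one vector of each signature.

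Say that a list $X$ *$\beta$-covers* a set $\mathcal Y$ if $X\subseteq\mathcal Y$ and each vector of $\mathcal Y$ is $\beta$-close to one in $X$. Measurements are nonnegative and additive, and residues are additive. Hence sums and unions of $\beta$-covers are $\beta$-covers of the corresponding sums and unions. Trimming multiplies $\beta$ by at most $1+\eta$. So the error depends only on the longest chain of dependent trimming steps.

The slots of a node lie in later cells than the node, and there are at most $D$ of them. Such a chain therefore has at most $D+1$ steps per cell, at most $2\lceil\log_2(n+1)\rceil$ steps for the doubling, and at most $D$ steps for the last sum. This is at most $h$ steps in all, and $(1+\eta)^h\le\alpha$.

We now count signatures. Let $A'$ be a nonsingular $|B|\times|B|$ submatrix of $A_B$. All subdeterminants of $A$ have absolute value at most $m!$. The vector $P(y)-M(y)$ is $(A')^{-1}$ times an integer vector, so there are at most $|\det A'|\le m!$ residues. By Cramer's rule, each nonzero $|\lambda_{lj}|$ lies between $1/m!$ and $m!$. A tree has at most $(D+1)^D$ nodes, so every nonzero measurement lies between $1/m!$ and $m!\,nD(D+1)^D$. This range meets $(q\log n)^{O(1)}$ intervals. There are at most $3m$ measurements, and hence $(q\log n)^{O(m)}$ signatures.

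We perform $(q\log n)^{O(1)}$ operations on lists, each of which takes time polynomial in this number. Each entry stores its census and pointers to the entries from which it was formed. Following the pointers recovers a forest. ∎

**Theorem 1.** *There is a deterministic algorithm that finds a broadcast schedule of makespan at most $(1+\epsilon)OPT$ in*

$$2^{O(\epsilon^{-1}\log^2\epsilon^{-1})}+O(n\log n)$$

*arithmetic operations.*

*Proof.* Run FNF, scale time, and compute the numbers $n_i$ and $a_r$. Then, for $D=1,2,\dots,2q$ and for every independent set $B$ of classes, compute the list of Lemma 8. For each census $y$ on the list, test whether $A_Bz=b-Ay$ has an integer solution with $|z_l|\le y_l/N$ for all $l\in B$. The solution is unique if it exists, so Gaussian elimination decides this. At the first success, recover the forest and apply Lemma 6.

By Lemmas 4, 7 and 8, we succeed at some $D\le OPT-c_f+8$. Including the first phase, the makespan is at most

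$$c_f+D+1\le OPT+9\le(1+\epsilon)OPT.$$

There are at most $(N+1)^m$ sets $B$, so the whole search takes time $(q\log n)^{O(q\log q)}$. If $\log n\le q^4$, this is $2^{O(q\log^2q)}$. Otherwise its logarithm is $O((\log n)^{1/4}(\log\log n)^2)$, and it is $O(n)$.

Only one forest is recovered, and it has $O(nq)$ nodes. The remaining work is therefore $O(n\log n+nq)+q^{O(1)}$. Since $nq\le n\log_2n+q2^q$, the bound follows. ∎

## 4 Multicast

In a multicast, only a given set of destinations must be informed. The other processors may be used as relays. The reduction of [16] applies to our scheme as well.

**Theorem 2.** *A multicast schedule within a factor $1+\epsilon$ of the optimum can be found in $2^{O(\epsilon^{-1}\log^2\epsilon^{-1})}+O(n^2\log n)$ arithmetic operations.*

*Proof.* Replacing a relay by a faster unused one delays no destination. So, for some $j<n$, an optimal multicast is a broadcast among the source, the destinations and the $j$ fastest possible relays. Apply Theorem 1 for every $j$ and keep the best schedule. If $X$ denotes the first term in the bound of Theorem 1, the cost is $O(nX+n^2\log n)$, and $nX\le n^2+X^2$. ∎

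## 5 Lower Bound

The *size* $S$ of a 3-CNF formula is its number of variables plus its number of clauses. The *Satisfiability Hypothesis* [5], in the form used in [13], states that for no constant $\gamma>0$ can 3-SAT be decided deterministically in time $2^{O(S^{1-\gamma})}$. We do not assume the stronger Exponential Time Hypothesis.

We pass from a formula to a matching problem, then to an edge coloring problem on a network, then to a numerical problem, and finally to broadcasting.

**Three-dimensional matching:** An instance has elements in three parts, numbered $0,1,2$, and a set of triples with one element from each part. A *perfect matching* is a set of triples covering every element exactly once. We recall a standard reduction, using the rings of [10] and the three copies of [14].

Replace each clause $a\vee b\vee c$ by the constraints that exactly one literal is true in each of $(\bar a,u,v)$, $(b,v,w)$ and $(\bar c,w,z)$, with four new variables. This preserves satisfiability.

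For a variable with $g$ occurrences, make a ring of $2g$ triples. Consecutive triples share an element, alternately from parts 0 and 1, that lies in no other triple. A perfect matching uses either all the odd or all the even triples of the ring, which encodes a truth value. Give each occurrence one odd and one even triple. The one that is used when the literal is true has, as its third element, an element representing the constraint. The other has a private third element.

Finally, take three copies of this construction with the parts shifted cyclically. For each private element, add a triple consisting of its three copies.

A perfect matching gives a satisfying assignment in the first copy. Conversely, a satisfying assignment can be used in all three copies, and the added triples then cover the remaining private elements. The instance has size $O(S)$, and each element lies in two or three triples.

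**Route the incidences:** Let $d$ be least such that $3^{d-1}$ is at least the number of triples and at least the number of elements. Give the triples distinct numbers from $\{0,3,\dots,3^d-3\}$, and do the same for the elements.

We use a ternary Beneš network [4]. Its levels are $j=0,\dots,2d$, and level $j$ has *depth* $\kappa=\min(j,2d-j)$. Its vertices are $(j,h,\ell)$ with $0\le h<3^{d-\kappa}$ and $0\le\ell<3^\kappa$. Vertices on consecutive levels, with coordinates $(h,\ell)$ at depth $\kappa$ and $(h',\ell')$ at depth $\kappa+1$, are adjacent when

$$h-3h'\in\{0,1,2\}\qquad\text{and}\qquad\ell'-3\ell\in\{0,1,2\}.\tag{1}$$

**Lemma 9.** *For every triple $u$ and each of its elements $w$, we can find in polynomial time a path of $2d$ edges from $(0,u,0)$ to $(2d,w,0)$, so that these paths are disjoint except at their ends.*

*Proof.* We give each pair $(u,w)$ numbers $\ell_0=0,\ell_1,\dots,\ell_d$. Its path passes through $(\kappa,\lfloor u/3^\kappa\rfloor,\ell_\kappa)$ and $(2d-\kappa,\lfloor w/3^\kappa\rfloor,\ell_\kappa)$ for every $\kappa$. For $\kappa\ge1$ we ensure that pairs with equal $\ell_\kappa$ differ both in $\lfloor u/3^\kappa\rfloor$ and in $\lfloor w/3^\kappa\rfloor$.

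For each value of $\ell_\kappa$, form a bipartite multigraph with an edge from $\lfloor u/3^{\kappa+1}\rfloor$ to $\lfloor w/3^{\kappa+1}\rfloor$ for each pair having that value. Its degrees are at most three, by the numbering when $\kappa=0$ and by induction otherwise. By König's theorem it has a proper edge coloring with colors $\beta\in\{0,1,2\}$. Set $\ell_{\kappa+1}=3\ell_\kappa+\beta$. ∎

Let $G$ be the union of these paths. As in the timetable problem of [9], we prescribe the colors at each vertex. Give each vertex $v$ a multiset $C(v)$ of $\deg v$ colors from $\{0,1,2\}$, where $i+1$ is taken modulo 3.

- The vertex of a triple gets $\{0,1,2\}$.
- An inner vertex of a path to an element of part $i$ gets $\{i,i+1\}$.
- The vertex of an element of part $i$ gets one copy of $i$, and all its other colors are $i+1$.

An edge coloring is *legal* if the colors at every vertex $v$ form the multiset $C(v)$.

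In a legal coloring, a path to part $i$ alternates between $i$ and $i+1$. Its length is even, so it starts with $i+1$ exactly when it ends with $i$. Call such a path *selected*. The three colors at a triple are distinct exactly when all or none of its paths are selected. The condition at an element says that exactly one of its paths is selected. Thus $G$ has a legal coloring if and only if there is a perfect matching.

**Number the network:** For a vertex of depth $\kappa$, put

$$\phi(j,h,\ell)=8\cdot3^dj+4\cdot3^\kappa h+\ell.$$

For an edge $e$, let $\phi(e)$ be the sum of $\phi$ over its two ends. Other pairs of vertices may have the same sum. We exclude them by a sum of squares, a device also found in Strassen's work on tensor degenerations [19].

**Lemma 10.** *The numbers $\phi(e)$ are distinct. Suppose that for each edge $e$ of $G$ we choose a vertex $u_e$ on an even level and a vertex $w_e$ on an odd level, with $\phi(u_e)+\phi(w_e)=\phi(e)$. If each vertex $v$ is chosen exactly $\deg_G v$ times, then $u_e$ and $w_e$ are the ends of $e$, for every $e$.*

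*Proof.* For any function $\psi$ on vertices, its total over the chosen pairs equals its total over the ends of the edges. So if every chosen pair has $\psi$-sum at least that of its edge, equality holds for every edge. We use this twice.

Since $4\cdot3^\kappa h+\ell<4\cdot3^d$, the $\phi$-sum of two vertices determines the sum of their levels. Among pairs of integers with a given odd sum, the consecutive pair uniquely minimizes the sum of squares. Taking $\psi=j^2$ shows that $u_e$ and $w_e$ lie on the same two levels as the ends of $e$.

Let these levels have depths $\kappa$ and $\kappa+1$, and consider a pair of vertices on them with coordinates $(h,\ell)$ and $(h',\ell')$. Since $\ell+\ell'<4\cdot3^\kappa$, its $\phi$-sum determines both $h+3h'$ and $\ell+\ell'$. For a vertex of depth $\kappa$, take

$$\psi=9^\kappa(h+\tfrac12)^2+3^{-\kappa}(\ell+\tfrac12)^2.$$

The $\psi$-sum of the pair is

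$$\frac{9^\kappa}{2}\Bigl[(h+3h'+2)^2+(h-3h'-1)^2\Bigr]+\frac{3^{-\kappa-1}}{4}\Bigl[3(\ell+\ell'+1)^2+(\ell'-3\ell-1)^2\Bigr].$$

When the $\phi$-sum is fixed, $h-3h'-1$ is fixed modulo 6 and $\ell'-3\ell-1$ is fixed modulo 4. By (1), both lie in $\{-1,0,1\}$ exactly when the pair is adjacent. So the ends of $e$ are the only adjacent pair with $\phi$-sum $\phi(e)$, and they uniquely minimize the $\psi$-sum among the pairs on these levels with that $\phi$-sum. Both claims follow. ∎

Define three multisets, each of size $\mu=|E(G)|$.

- $\mathcal A$ contains $5\phi(v)+\chi$ for each $v$ on an even level and each $\chi\in C(v)$.
- $\mathcal B$ contains $5\phi(v)+2-\chi$ for each $v$ on an odd level and each $\chi\in C(v)$.
- $\mathcal R$ contains $5\phi(e)+2$ for each edge $e$.

A *numerical matching* partitions these numbers into triples $(a,b,\rho)\in\mathcal A\times\mathcal B\times\mathcal R$ with $a+b=\rho$. Such an equation holds exactly when the two colors agree and the two values of $\phi$ sum to $\phi(e)$. By Lemma 10, a numerical matching exists if and only if $G$ has a legal coloring.

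The members of $\mathcal R$ are distinct, and all the numbers lie in $[0,W]$ for a positive integer $W=O(d3^d)=O(S\log S)$. We may assume that $\sum\mathcal A+\sum\mathcal B=\sum\mathcal R$, since otherwise the reduction can output a fixed no-instance.

**Build the cluster:** The deadline is $T=11W+1$. The cluster consists of

- a source with transmission time 1;
- an *A-processor* with time $4W+a$ for each $a\in\mathcal A$;
- a *B-processor* with time $6W+b$ for each $b\in\mathcal B$;
- a *blocker* with time $r$ for each integer $r\in[6W,11W]$ that is not of the form $10W+\rho$ with $\rho\in\mathcal R$;
- $T+\mu$ further processors with time $T$.

The B-processors and blockers are called *long*. There are $5W+1$ of them, so $n-1=T+2\mu+(5W+1)$.

**Lemma 11.** *This cluster has $OPT\le T$ if and only if a numerical matching exists.*

*Proof.* The *residual* of a slot is $T$ minus its time. The slots of the source up to the deadline have residuals $0,\dots,11W$. By the deadline, the source can send $T$ messages, an A-processor at most two, a long processor at most one, and the others none. These bounds sum to $n-1$. So the deadline can be met exactly when all of them can be attained together.

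Suppose that there is a numerical matching. Put each blocker in the source slot whose residual equals its transmission time. For each triple $(a,b,\rho)$, put the A-processor in the source slot of residual $10W+\rho$. It has time for two messages, and its first slot has residual $6W+b$. Put the B-processor there. All the bounds are attained, and the remaining processors fill the remaining slots.

Conversely, take a schedule without idle time that meets the deadline. Each A-processor sends twice, so it occupies a slot of residual at least $8W$. Slots that do not belong to the source have residual at most $7W$. Hence all A-processors occupy source slots.

Each long processor occupies a slot whose residual is at least its transmission time, and thus at least $6W$. The only candidates are the $5W+1-\mu$ remaining source slots of residual at least $6W$ and the $\mu$ first slots of the A-processors. The long processors therefore occupy exactly these slots. Their residuals sum to

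$$\sum_{r=6W}^{11W}r-\sum_{a\in\mathcal A}(4W+a),$$

while the transmission times of the long processors sum to

$$\sum_{r=6W}^{11W}r-\sum_{\rho\in\mathcal R}(10W+\rho)+\sum_{b\in\mathcal B}(6W+b).$$

The two sums are equal. So every long processor occupies a slot whose residual equals its transmission time.

In particular, each blocker with time at least $8W$ occupies the source slot with that residual. The A-processors must then occupy exactly the source slots of residuals $10W+\rho$, $\rho\in\mathcal R$. The residuals of the remaining source slots in $[6W,11W]$ are the times of the blockers. Removing these from both sides, the residuals $6W+\rho-a$ of the first slots of the A-processors form the same multiset as the times $6W+b$. This is a numerical matching. ∎

**Theorem 3.** *A 3-CNF formula of size $S$ can be transformed in polynomial time into a cluster with integer transmission times and $t_1=1$, together with an integer $T$, such that $n,T=O(S\log S)$ and the formula is satisfiable if and only if $OPT\le T$.*

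*Consequently, an approximation scheme with running time $g(1/\epsilon)\,n^{O(1)}$, for nondecreasing $g$, decides 3-SAT in time $g(O(S\log S))\,S^{O(1)}$. Under the Satisfiability Hypothesis, no deterministic scheme for broadcast or multicast runs in time $2^{O((1/\epsilon)^{1-\gamma})}n^{O(1)}$ for any constant $\gamma>0$.*

*Proof.* The construction above proves the first statement. Since $OPT$ is an integer, a scheme run with $\epsilon=1/(2T)$ returns a makespan below $T+1$ exactly when $OPT\le T$. For $0<\gamma<1$ we have $(S\log S)^{1-\gamma}=O(S^{1-\gamma/2})$, which gives the last statement for broadcast. Broadcast is a special case of multicast. ∎

## References

1. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74, 2008.
2. M. Banikazemi, V. Moorthy and D. K. Panda. Efficient collective communication on heterogeneous networks of workstations. *International Conference on Parallel Processing*, 1998.
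3. A. Bar-Noy, S. Guha, J. Naor and B. Schieber. Multicasting in heterogeneous networks. *ACM Symposium on Theory of Computing*, 1998.
4. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
5. J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch (MIT Hardness Group). ETH is dead, long live SH. arXiv:2611.02650, 2026.
6. L. Chen, K. Jansen and G. Zhang. On the optimality of approximation schemes for the classical scheduling problem. arXiv:1310.0398, 2013.
7. L. Chen, L. Tao and J. Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. arXiv:2107.06261, 2021.
8. L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly* 68, 1961.
9. S. Even, A. Itai and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5, 1976.
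10. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
11. R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications* 2, 1969.
12. O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22, 1975.
13. K. Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761, 2026.
14. V. Kann. Maximum bounded 3-dimensional matching is MAX SNP-complete. *Information Processing Letters* 37, 1991.
15. S. Khuller and Y. Kim. Broadcasting in heterogeneous networks. *Algorithmica* 48:1–21, 2007. Preliminary version in SODA 2004.
16. S. Khuller, Y. Kim and G. Woeginger. Approximation schemes for broadcasting in heterogenous networks. *APPROX*, 2004.
17. R. Libeskind-Hadas and J. Hartline. Efficient multicast in heterogeneous networks of workstations. *International Conference on Parallel Processing Workshops*, 2000.
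18. P. Liu. Broadcast scheduling optimization for heterogeneous cluster systems. *Journal of Algorithms* 42:135–152, 2002.
19. V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik* 375/376, 1987.
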